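\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\KL}{KL}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\hb}{\widehat{\beta}}
\newcommand{\ok}{\overline{\kappa}}
\newcommand{\uk}{\underline{\kappa}}

\begin{document}

\title{Sharp Prediction Bounds for Robust Functional Logistic Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a finite-sample oracle inequality for penalized density power divergence estimators in functional logistic regression. It replaces the variance term $K\log n/n$ of Kalogridis (2023) by $d(\lambda)/n$, where $d(\lambda)\le K$ is an effective dimension defined for any penalty. It covers every bounded design and every Gaussian design, holds simultaneously over the tuning parameters, and allows adversarial outliers. The inequality controls the predicted probabilities. For the linear predictor we obtain an additional factor, which is bounded unless one undersmooths, and we show that this factor is attained. In particular, the earlier theorem needs a further hypothesis. For bounded curves and coefficient functions of smoothness $s$, a matching penalty improves the rate $n^{-2s/(2s+1)}\log n$ to $n^{-(2s+1)/(2s+2)}$, plus the fraction of outliers. This rate is minimax optimal. With the logit link and a norm penalty, every stationary point of the non-convex objective attains it.
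\end{abstract}

{Keywords:} Functional logistic regression, density power divergence, effective dimension, minimax rates

{MSC 2020}: 62R10, 62G35, 62G20

\section{Introduction}

Binary outcomes are often recorded together with a curve, such as a gait cycle or a heart rate trace. A standard way of relating such an outcome $Y$ to a random element $X$ of $\mathcal{L}^2([0,1])$ is the model of James (2002),
\begin{equation}\label{eq:model}
\Pb(Y=1\mid X)=H(\langle X,\beta_0\rangle),
\end{equation}
with a known link $H$ and an unknown coefficient function $\beta_0$.

In the functional linear model, the best prediction rate depends on both the smoothness of $\beta_0$ and the spectrum of $X$ (Crambes et al., 2009). For model \eqref{eq:model}, Cardot and Sarda (2005) gave rates for penalized likelihood. Optimal rates with quadratic penalties were obtained by Du and Wang (2014), Shang and Cheng (2015) and, with many curves per subject, Wu et al.\ (2026), under moment conditions on the projections of $X$. Marteau-Ferey et al.\ (2019) proved bounds in terms of an effective dimension for bounded covariates and a ridge penalty that is not too small. These results concern convex losses and uncontaminated samples.

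Less is known about robust estimators, whose losses are bounded and not convex. Kalogridis (2023) minimizes the density power divergence of Basu et al.\ (1998), plus a penalty $\lambda\J$, over a space $\Theta$ of dimension $K$. For bounded $X$, his main rate theorem (Theorem 2 of the May 2023 version, to which we refer throughout) states that the squared prediction error is
\begin{equation}\label{eq:old}
O_{\Pb}\Big(\frac{K\log n}{n}+\|\widetilde\beta-\beta_0\|^2+\lambda\J(\widetilde\beta)\Big),
\end{equation}
where $\widetilde\beta$ is the projection of $\beta_0$ on $\Theta$. For smoothness $s$ this gives $n^{-2s/(2s+1)}\log n$. Boente and Valdora (2023) give the same rate for weighted M-estimators, and the design-free bounds of Baraud and Chen (2024) for $\rho$-estimators also carry a logarithm. Such a factor is not always an artifact. Chardon et al.\ (2026) show that the logistic log-likelihood ratio has worst-case order $K\log(en/K)$, for $K\ge3$, when both the design and the parameter are unrestricted.

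We improve \eqref{eq:old} for the same family of estimators. We remove the logarithm and replace $K$ by an effective dimension, which gains a power of $n$ and yields minimax rates for Sobolev, H\"older, Besov and total variation penalties. The tuning constant need not converge, $K$ may exceed $n$, and part of the sample may be replaced by an adversary. We also show that \eqref{eq:old} fails for small $\lambda$, and find the worst-case order that replaces it. The main tool is a covering lemma for linear predictors that are small at most design points but arbitrarily large at the others. A bounded loss does not exclude such predictors, and the usual way of counting them costs a logarithm.

Section~\ref{sec:2} defines the estimators and the effective dimension. Section~\ref{sec:3} gives the upper and lower bounds, Section~\ref{sec:4} treats stationary points, and Section~\ref{sec:5} lists what remains open. The proofs are in the appendix.

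\section{The family of estimators}\label{sec:2}

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)$, where \eqref{eq:model} holds and $\E\|X\|^2<\infty$. We observe pairs $(X_i^*,Y_i^*)\in\mathcal{L}^2([0,1])\times\{0,1\}$ that agree with them except at no more than $\epsilon n$ indices, $0\le\epsilon\le1$. The replacements are arbitrary and may depend on the whole sample.

For $\kappa>0$ and $f_p(y)=p^y(1-p)^{1-y}$, the density power divergence loss is
\[
l_\kappa(y,p)=p^{1+\kappa}+(1-p)^{1+\kappa}-(1+1/\kappa)f_p^\kappa(y)+1/\kappa .
\]
The additive constant makes $0\le l_\kappa\le 1+1/\kappa$. Differentiation gives
\begin{equation}\label{eq:loss}
l_\kappa(y,p)=\int_y^p(z-y)w_\kappa(z)\,dz,\qquad w_\kappa(z)=(1+\kappa)\{z^{\kappa-1}+(1-z)^{\kappa-1}\},
\end{equation}
and at $\kappa=0$ this formula defines the negative log-likelihood. Let $\Theta\subset\mathcal{L}^2([0,1])$ be a linear space of finite dimension $K$, and let $\J:\Theta\to[0,\infty)$ be any function. We write $\hb_{\kappa,\lambda}$ for any element of $\Theta$ at which
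\begin{equation}\label{eq:obj}
\frac1n\sum_{i=1}^n l_\kappa\big(Y_i^*,H(\langle X_i^*,\beta\rangle)\big)+\lambda\J(\beta)
\end{equation}
is within $1/n$ of its infimum. The prediction error and its truncated version are
\[
\pi^2(\beta,\beta_0)=\E\langle X,\beta-\beta_0\rangle^2,\qquad
\bar\pi^2(\beta,\beta_0)=\E\{\langle X,\beta-\beta_0\rangle^2\wedge1\},
\]
where the expectation is over a new curve $X$ only.

Identify $\Theta$ with $\R^K$ through an orthonormal basis. Let $\Gamma=\E(X\otimes X)$, and let $\Gamma_\Theta$ be the matrix of the form $\langle\Gamma\beta,\beta\rangle$ on $\Theta$. For positive semidefinite matrices put $\df(G,Q)=\Tr\{G(G+Q)^+\}$, with $+$ denoting the Moore--Penrose inverse. Call a pair $(m,Q)$, with $m\ge0$ and $Q$ positive semidefinite, \emph{admissible} if for each $u>0$ the set $\{\J\le u\}$ is covered by at most $e^m$ translates of $\{\beta^\top Q\beta\le u\}$. The \emph{effective dimension} is
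\[
d(\lambda)=\inf\{m+\df(\Gamma_\Theta,\lambda Q):(m,Q)\text{ admissible}\}.
\]
The pair $(0,0)$ is always admissible, so $d(\lambda)\le K$. If $\J(\beta)=\beta^\top Q\beta$, then $d(\lambda)$ is at most the usual degrees of freedom $\df(\Gamma_\Theta,\lambda Q)$. Positive values of $m$ serve to handle penalties such as total variation.

\section{Theoretical properties}\label{sec:3}

\subsection{An oracle inequality}

Fix $0<\uk\le\ok<\infty$. We use (B1) together with \emph{either} (B2) \emph{or} (B3).
\begin{itemize}
\item[(B1)] $H:\R\to(0,1)$ is a continuously differentiable bijection with $H'>0$.
\item[(B2)] $|\langle X,\beta_0\rangle|\le B$ almost surely.
\item[(B3)] $\E\langle X,\beta_0\rangle^2\le B^2$, and for some $c_0\in(0,1]$,
\[
\Pb\{|\langle X,\beta-\beta_0\rangle|\ge c_0\pi(\beta,\beta_0)\}\ge c_0\qquad\text{for all }\beta\in\Theta.
\]
Moreover, $H'\{H(1-H)\}^{\zeta-1}$ is bounded for each $\zeta\in(0,1)$.
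\end{itemize}

The logit, probit and complementary log-log links meet both conditions on $H$. Assumption (B1) is slightly stronger than the link condition stated by Kalogridis (2023), whose proof also uses a positive lower bound for $H'$ on compact sets. Assumption (B2) holds whenever $\|X\|$ is bounded, and it restricts only one projection of $X$. The conditions on $X$ in (B3) hold for every Gaussian process, with a universal $c_0$, by the Paley--Zygmund inequality. In either case $\bar\pi^2$ is equivalent, up to constants, to the mean squared error of the predicted probabilities.

Under (B2) put $\mathcal{K}=[0,\ok]$ and $\Theta^\circ=\{b\in\Theta:|\langle X,b\rangle|\le B\text{ a.s.}\}$. Under (B3) put $\mathcal{K}=[\uk,\ok]$ and $\Theta^\circ=\Theta$.

\begin{theorem}\label{thm:1}
Assume (B1) and either (B2) or (B3). For all $n\ge1$ and $t\ge1$, with probability at least $1-e^{-t}$, simultaneously for all $\kappa\in\mathcal{K}$ and $\lambda\ge0$,
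\begin{equation}\label{eq:main}
\bar\pi^2(\hb_{\kappa,\lambda},\beta_0)+\lambda\J(\hb_{\kappa,\lambda})\le\Delta:=
C_0\Big[\frac{d(\lambda)+t}{n}+\inf_{b\in\Theta^\circ}\{\pi^2(b,\beta_0)+\lambda\J(b)\}+\frac{\epsilon}{\kappa}\Big],
\end{equation}
where $0/0=0$. The constant $C_0$ depends only on $H$, $B$, $\ok$ and, under (B3), on $c_0$ and $\uk$.
\end{theorem}

Because the event does not depend on $(\kappa,\lambda)$, both parameters may be chosen from the data in any way. If $\|X\|$ is bounded and $\epsilon=0$, we may take $b=\widetilde\beta$, since $\|\widetilde\beta\|\le\|\beta_0\|$. This gives \eqref{eq:old} for $\bar\pi^2$ with $K\log n$ replaced by $1+d(\lambda)\le1+K$. No identifiability condition and no lower bound on $\lambda$ is involved, and maximum likelihood is included.

\subsection{The untruncated prediction error}

The next result passes from $\bar\pi$ to $\pi$. Distances to subspaces are taken in $\mathcal{L}^2([0,1])$.

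\begin{theorem}\label{thm:2}
Let $\hb\in\Theta$ satisfy $\bar\pi^2(\hb,\beta_0)+\lambda\J(\hb)\le\Delta$.
\begin{itemize}
\item[(i)] Under (B3), if $\Delta<c_0$, then $\pi^2(\hb,\beta_0)\le\Delta/c_0^3$.
\item[(ii)] Suppose that $\lambda>0$, $\|X\|\le c_1$ a.s., $\|\beta_0\|\le c_1$, and $\dist^2(\beta,\mathcal{N})\le c_1\J(\beta)$ on $\Theta$ for a finite-dimensional space $\mathcal{N}$. There is $C_1$, depending only on $c_1$, $\mathcal{N}$ and the law of $X$, such that $\Delta\le1/C_1$ implies
\begin{equation}\label{eq:untr}
\pi^2(\hb,\beta_0)\le C_1\Delta\,(1+\Delta/\lambda).
\end{equation}
If $\mathcal{N}=\{0\}$, this holds for all $\Delta$, and $C_1$ depends only on $c_1$.
\end{itemize}
\end{theorem}

For $\J(\beta)=\|\beta^{(q)}\|^2$, part (ii) applies with $\mathcal{N}$ the polynomials of degree less than $q$. In the spline example of Kalogridis (2023), where $\J(\widetilde\beta)=O(1)$ and $\|\widetilde\beta-\beta_0\|=O(K^{-s})$, the choices $K\asymp n^{1/(2s+1)}$ and $\lambda\asymp K/n$ therefore give $\pi^2=O_{\Pb}(n^{-2s/(2s+1)})$.

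The factor $1+\Delta/\lambda$ cannot be dropped.

\begin{theorem}\label{thm:3}
Take the logit link, $\kappa=1$, $\epsilon=0$ and $\J(\beta)=\|\beta\|^2$, and let $\Theta$ be spanned by the first $K_n$ elements of the cosine basis. There are universal $c_\star,c>0$ and a constant function $\beta_0$ with the following property. If $K_n\to\infty$, $K_n/n\to0$ and $0<\lambda_n\le c_\star/n$, then there is a fixed law of $X$, with $\|X\|\le1$ and $\Pb(\langle X,\beta\rangle=0)\le3/4$ for all $\beta\ne0$, such that along a subsequence, with probability tending to one, every minimizer $\hb$ of \eqref{eq:obj} satisfies
\[
\pi^2(\hb,\beta_0)\ge c\,\frac{K_n^2}{n^2\lambda_n},\qquad \|\hb-\beta_0\|^2\ge c\,\frac{K_n}{n\lambda_n}.
\]
\end{theorem}

Here Theorem~\ref{thm:1} with $t=K_n$ gives $\Delta\asymp K_n/n$, so \eqref{eq:untr} is attained up to a constant. For $K_n\asymp n^\gamma$, $0<\gamma<1$, the example satisfies assumptions (A1)--(A5) of Kalogridis (2023) and contradicts both theorems of that paper. The consistency proof there deduces norm convergence from convergence of the population risk, a step that needs compactness, and the proof of \eqref{eq:old} relies on that consistency.

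The example uses the incidental parameter bias of Neyman and Scott (1948). This bias inflates one coefficient, and the bounded loss then treats the clean observations that contradict it as outliers. A term of the same form appears in the analysis of misspecified ridge regression by Va\v{s}kevi\v{c}ius and Zhivotovskiy (2023). Here the model is correct.

\subsection{Rates of convergence}

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Gamma$. For $a\ge0$, let $\mathcal{P}_a$ be the set of laws of $X$ with $\|X\|\le1$ a.s.\ and $\sum_{j>k}\gamma_j\le k^{-2a}$ for all $k\ge1$. After rescaling, \emph{every} bounded design belongs to $\mathcal{P}_0$. Let $\J^{1/2}$ be a seminorm on a linear space $\mathcal{B}$, with $\Theta\subset\mathcal{B}\subset\mathcal{L}^2([0,1])$. For $s>0$ put
\[
\mathcal{F}=\{\beta\in\mathcal{B}:\|\beta\|\le1,\ \J(\beta)\le1\},\qquad r_n=n^{-(2s+2a+1)/(2s+2a+2)}.
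\]
In the following conditions, $c_2,c_3>0$ and $\mathcal{N}$ do not depend on $n$ or $k$.
\begin{itemize}
\item[(B4)] There is a finite-dimensional space $\mathcal{N}$ such that, for each $k\ge1$, the set $\{\beta\in\mathcal{B}:\J(\beta)\le1\}$ is covered by at most $e^k$ sets of the form $\mathcal{N}+{}$(an $\mathcal{L}^2$-ball of radius $c_2k^{-s}$).
\item[(B5)] For each $\beta_0\in\mathcal{F}$ there is $b\in\Theta$ with $\J(b)\le c_2$ and $\|b-\beta_0\|^2\le c_2r_n$.
\item[(B6)] For each $k\ge1$ there are orthonormal $\varphi_1,\dots,\varphi_k$ with $c_3k^{-s-1/2}\sum_j\omega_j\varphi_j\in\mathcal{F}$ for all $\omega\in\{\pm1\}^k$.
\end{itemize}

Condition (B4) is the classical entropy bound for Sobolev and H\"older smoothness $s$, for total variation with $s=1$, and for Besov spaces $B^s_{p,q}$ with $p,q\ge1$ and $s>(1/p-1/2)_+$ (Birman and Solomjak, 1967; Edmunds and Triebel, 1996). For the full norms of these spaces one may take $\mathcal{N}=\{0\}$. Condition (B5) asks only that $\Theta$ be rich enough, and places no upper limit on $K$. In all these examples (B6) holds with disjointly supported dilates of a smooth bump.

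\begin{theorem}\label{thm:4}
Assume (B1). The constants below do not depend on $n$, $\Theta$, $\epsilon$, $\beta_0\in\mathcal{F}$ or the law of $X$ in $\mathcal{P}_a$.
\begin{itemize}
\item[(i)] Under (B4) and (B5), with probability at least $1-e^{-nr_n}$, for all $\kappa\in[\uk,\ok]$ and $\lambda\ge r_n$,
\[
\bar\pi^2(\hb_{\kappa,\lambda},\beta_0)+\lambda\J(\hb_{\kappa,\lambda})\le C(\lambda+\epsilon).
\]
If $\mathcal{N}=\{0\}$ and $\lambda\ge r_n+\epsilon$, then also $\pi^2(\hb_{\kappa,\lambda},\beta_0)\le C\lambda$.
\item[(ii)] Under (B6), for every estimator $\check\beta$ there are a law in $\mathcal{P}_a$, a function $\beta_0\in\mathcal{F}$ and a contamination such that $\Pb\{\bar\pi^2(\check\beta,\beta_0)\ge c(r_n+\epsilon)\}\ge1/8$.
\end{itemize}
\end{theorem}

Thus $r_n+\epsilon$ is the minimax rate for $\bar\pi^2$, and the choice $\lambda=r_n$ attains it without knowledge of $\epsilon$. It is also the minimax rate for $\pi^2$ when $\mathcal{N}=\{0\}$. For other $\mathcal{N}$, Theorem~\ref{thm:2} gives the same bound on $\pi^2$ once $\lambda\asymp r_n+\epsilon$ is small, with a constant depending on the design. The exponent of $r_n$ is the one found by Crambes et al.\ (2009) for least squares smoothing splines in the linear model.

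To illustrate, assume only that $\|X\|$ is bounded, and let $\epsilon=0$. For H\"older smoothness $s$, the squared H\"older norm as penalty gives $\pi^2=O_{\Pb}(n^{-(2s+1)/(2s+2)})$, a power of $n$ faster than $n^{-2s/(2s+1)}\log n$. If $\beta_0''$ is square integrable, the usual penalty $\|\beta''\|^2$ gives $n^{-5/6}$ in place of $n^{-4/5}\log n$. If $\beta_0$ merely has bounded variation, the squared total variation gives $n^{-3/4}$.

\section{Practical implementation}\label{sec:4}

The objective \eqref{eq:obj} is not convex, and Fisher scoring or gradient descent can only be expected to find a stationary point. By this we mean a point of $\Theta$ at which minus the gradient of the average loss is a subgradient of $\lambda\J$. Guarantees for stationary points in a bounded parameter set are due to Loh and Wainwright (2015) and Mei et al.\ (2018). In the present setting no such restriction is needed.

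\begin{theorem}\label{thm:5}
Take the logit link and a fixed $\kappa>0$. Assume (B4) with $\mathcal{N}=\{0\}$ and (B5), let $\beta_0\in\mathcal{F}$, and let the law of $X$ belong to $\mathcal{P}_a$. Replace each observed curve of norm greater than one by zero. With probability at least $1-4e^{-nr_n}$, for all $\lambda\ge r_n+\epsilon$, every stationary point $\hb$ of \eqref{eq:obj} satisfies $\pi^2(\hb,\beta_0)\le C\lambda$. The constant depends only on $\kappa$, $a$, $s$, $c_2$ and $\J$.
\end{theorem}

The starting value of a convergent algorithm therefore does not affect the rate. A union bound covers the selection of $\kappa$ from a fixed finite grid of positive values.

\section{Concluding remarks}\label{sec:5}

Penalized density power divergence estimators are minimax optimal jointly in the sample size and the fraction of outliers over the classes $\mathcal{P}_a$. Several questions remain. We have shown that \eqref{eq:untr} is sharp for $\lambda\le c_\star/n$, but not in the range $1/n\ll\lambda\ll\Delta$. Our lower bound in $\epsilon$ uses an irregular design, and we do not claim that this term is optimal for Gaussian curves. Finally, Theorem~\ref{thm:1} applies to any data-driven $\lambda$, but we have not shown that a particular selection rule finds the best one.

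\section{Appendix: Proofs of the theoretical results}

Write $P$ for the law of $(X,Y)$ and $P_n$ for the empirical law of the \emph{clean} sample. Let $\sigma_i$ be independent random signs, let $g_i$ be independent standard Gaussian variables, and put $P_n\sigma f=n^{-1}\sum_i\sigma_if(X_i,Y_i)$. Let $\tau_L(u)=(-L)\vee(u\wedge L)$. Constants $c,C$ may change between appearances. The processes below are continuous in a Euclidean parameter, so their suprema are monotone limits of suprema over finite sets. We use the following facts (Ledoux and Talagrand, 1991; Bousquet, 2002; Vershynin, 2018).
\begin{itemize}
\item[(F1)] $\E\sup|(P_n-P)f|\le2\E\sup|P_n\sigma f|$. If the $\phi_i$ are $\Lambda$-Lipschitz and vanish at zero, then $\E\sup_z|\sum\sigma_i\phi_i(z_i)|\le2\Lambda\E\sup_z|\sum\sigma_iz_i|$. A Rademacher average is at most $\sqrt{\pi/2}$ times the Gaussian one.
\item[(F2)] For $1$-Lipschitz $\phi_i$, $\E\sup_z\sum g_i\phi_i(z_i)\le\E\sup_z\sum g_iz_i$. An $R$-Lipschitz function $Z$ of $(g_i)$ satisfies $\E e^{uZ}\le\exp(u\E Z+u^2R^2/2)$. For a class of subsets $S$ of a finite set $A$, of VC dimension at most $V\ge1$, $\E\sup_S\sum_{i\in S}g_i\le C\sqrt{V|A|}$.
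\item[(F3)] If $|f|\le M$ and $Pf^2\le v$ throughout a class, then $Z=\sup|(P_n-P)f|$ satisfies $Z\le2\E Z+\sqrt{2vt/n}+CMt/n$ with probability at least $1-e^{-t}$.
\end{itemize}
The function $\df(G,Q)$ is concave and nondecreasing in $G$, nonincreasing in $Q$, and invariant under a common rescaling of its arguments. For positive definite $Q$ this follows from the definition and the identity $\df(G,Q)=K-\Tr\{Q(G+Q)^{-1}\}$. The general case follows from $\df(G,Q)=\lim_{u\downarrow0}\df(G,Q+uI)$.

In the first two lemmas, $x_i\in\R^K$ and $a_i\in\R$ are fixed, $v_i(\theta)=a_i+x_i^\top\theta$, $G=\sum_ix_ix_i^\top$ and $D=1+\df(G,Q)$. For an index set $I$ put $G_I=\sum_{i\in I}x_ix_i^\top$.

Clarkson et al.\ (2019) confine the large coordinates of all vectors in a subspace with small truncated norm to a single index set, whose size carries a factor of the dimension. We use instead a random set without this factor. The leave-one-out step follows the idea of Cohen et al.\ (2015), and the change of measure is of PAC-Bayesian type (Catoni, 2007).

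\begin{lemma}[Covering the large coordinates]\label{lem:1}
Let $Q$ be positive definite and $R^2\ge2D$. There is a random set $A\subset\{1,\dots,n\}$ such that, for every $\theta$ with $\sum_i\{v_i(\theta)^2\wedge1\}\le R^2$ and $\theta^\top Q\theta\le R^2$,
\[
\Pb\Big(|A|\le12R^2,\ \sum_{i\notin A}v_i(\theta)^2\le16R^2\Big)\ge e^{-7D}.
\]
\end{lemma}

\begin{proof}
Put $q=D/R^2\le1/2$. For an index set $I$, let $W_I=G_I+qQ$, and let $\theta_I$ minimize $F_I(\theta)=\sum_{i\in I}v_i(\theta)^2+q\theta^\top Q\theta$. Then $(\theta-\theta_I)^\top W_I(\theta-\theta_I)=F_I(\theta)-F_I(\theta_I)\le F_I(\theta)$.

Under a law $\mu$, include each index in $I$ independently with probability $q$, and draw $Z\sim N(\theta_I,W_I^{-1})$. Put $h_i=x_i^\top W_I^{-1}x_i$ and
\[
A=\{i:h_i>1\text{ or }|v_i(Z)|>1\}.
\]
Fix $\theta$ as in the statement, write $v_i=v_i(\theta)$, and let $S=\{i:|v_i|>1\}$, so that $|S|+\sum_{i\notin S}v_i^2\le R^2$. Under a second law $\nu$, sample only the indices outside $S$, again with probability $q$, and draw $Z\sim N(\theta,W_I^{-1})$. The chain rule gives
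\[
\KL(\nu\|\mu)\le|S|\log\frac1{1-q}+\frac12\E_\nu F_I(\theta)
\le2q|S|+\frac q2\sum_{i\notin S}v_i^2+\frac q2R^2\le\frac52D.
\]

Under $\nu$ and given $I$, we have $v_i(Z)=v_i+h_i^{1/2}\xi_i$ with each $\xi_i$ standard Gaussian. If $i\notin A$, then $|v_i|\le1+|\xi_i|$. Hence
\[
\E_\nu\sum_{i\notin A}v_i^2\le\sum_i(v_i^2\wedge4)\le4R^2 .
\]
Markov's inequality also gives $\nu(i\in A\mid I)\le v_i^2+(h_i\wedge1)$. For $i\notin S$ put $t_i=x_i^\top W_{I\setminus\{i\}}^{-1}x_i\ge h_i$. This variable is independent of the event $\{i\in I\}$, on which $h_i=t_i/(1+t_i)$. Since $t\wedge1\le2t/(1+t)$,
\[
\E_\nu\sum_{i\notin S}(h_i\wedge1)\le\frac2q\E_\nu\sum_{i\in I}h_i=\frac2q\E_\nu\df(G_I,qQ)\le\frac2q\df(qG,qQ)\le2R^2.
\]
Thus $\E_\nu|A|\le3R^2$. By Markov's inequality, the event $\mathcal{E}$ in the statement has $\nu(\mathcal{E})\ge1/2$. Data processing gives $\nu(\mathcal{E})\log\{1/\mu(\mathcal{E})\}\le\KL(\nu\|\mu)+\log2$, so $\log\{1/\mu(\mathcal{E})\}\le5D+2\log2\le7D$.
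\end{proof}

Call $\phi:\R\to\R$ \emph{regular} if $\phi(0)=0$ and both its Lipschitz constant and its total variation are at most one. Then $|\phi(u)|\le|u|\wedge1$.

\begin{lemma}[Complexity for a fixed design]\label{lem:2}
Let $Q$ be positive semidefinite, let the $\phi_i$ be regular, and let $b_j$ be at most $e^m$ points of $\R^K$. Let $T$ be the union of the sets
\[
T_j=\Big\{\theta:\sum_i\{v_i(\theta)^2\wedge1\}\le R^2,\ (\theta-b_j)^\top Q(\theta-b_j)\le R^2\Big\}.
\]
For each $\delta\in(0,1)$ there is $C_\delta$, depending only on $\delta$, such that
\[
\E\sup_{\theta\in T}\Big|\sum_i\sigma_i\phi_i(v_i(\theta))\Big|\le\delta R^2+C_\delta(D+m).
\]
\end{lemma}

\begin{proof}
Constant factors can be absorbed by changing $\delta$. By the Jordan decomposition we may thus assume that each $\phi_i$ is nondecreasing, and by (F1) we may study $U_\theta=\sum_ig_i\phi_i(v_i(\theta))$. A finite subset of $T$ still satisfies the constraints after $R^2$ is replaced by $R^2+2D$ and $Q$ by $Q+uI$, for small $u>0$. So we may also assume that $Q$ is positive definite and $R^2\ge2D$.

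For $|A|\le12R^2$, let $T_{j,A}=\{\theta\in T_j:\sum_{i\notin A}v_i(\theta)^2\le16R^2\}$ and $Z_{j,A}=\sup_{T_{j,A}}|U_\theta|$. Set $Z_{j,A}=0$ if this set is empty or $|A|>12R^2$. We first show that
\begin{equation}\label{eq:piece}
\E Z_{j,A}\le E^*:=7\delta R^2+CR\sqrt D/\delta .
\end{equation}
Translate so that $b_j=0$, and fix $\theta^*\in T_{j,A}$. By symmetry of the Gaussian law, $\E Z_{j,A}\le2\E\sup_{T_{j,A}}U_\theta+R$. We split the sum defining $U_\theta$ in two.

\emph{Indices outside $A$.} For $\theta\in T_{j,A}$ we have $(\theta-\theta^*)^\top(G_{A^c}+Q)(\theta-\theta^*)\le68R^2$. By (F2) and Cauchy--Schwarz, these indices contribute at most $\{68R^2\df(G_{A^c},Q)\}^{1/2}\le9R\sqrt D$.

\emph{Indices in $A$.} Choose coordinates in which $Q=I$ and $G$ is diagonal. The space $V$ spanned by the directions in which $G$ exceeds $\delta^2$ has dimension at most $2D/\delta^2$. If $\theta'$ is the projection of $\theta$ on $V$, then $\sum_i\{v_i(\theta)-v_i(\theta')\}^2\le\delta^2R^2$. Replacing $\theta$ by $\theta'$ therefore costs at most $\delta R\sqrt{|A|}\le\sqrt{12}\,\delta R^2$ in expectation. Next, $\phi_i=-1+\int_{-1}^1\mathbf{1}\{\phi_i>u\}\,du$. For fixed $u$,
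\[
\{i\in A:\phi_i(v_i(\theta'))>u\}=\{i\in A:x_i^\top\theta'>c_i\},
\]
with thresholds $c_i\in[-\infty,\infty]$ that do not depend on $\theta'$. As $\theta'$ ranges over $V$, these sets have VC dimension at most $\dim V+1$. By (F2) the remaining contribution is at most $CR\sqrt D/\delta$. This proves \eqref{eq:piece}.

Let $\Pi_j$ be the law of the set that Lemma~\ref{lem:1} provides for $T_j$. For each $\theta\in T_j$, we have $Z_{j,A}\ge|U_\theta|$ with $\Pi_j$-probability at least $e^{-7D}$. Hence, for $u>0$,
\[
\exp\Big(u\sup_T|U_\theta|\Big)\le e^{7D}\sum_j\sum_A\Pi_j(A)e^{uZ_{j,A}}.
\]
Each $Z_{j,A}$ is $R$-Lipschitz in $(g_i)$. Taking expectations, using (F2) and Jensen's inequality, and optimizing over $u$ gives $\E\sup_T|U_\theta|\le E^*+R\sqrt{2(7D+m)}$. The inequality $Rx\le\delta R^2+x^2/\delta$ and a change of $\delta$ finish the proof.
\end{proof}

From now on, $\eta_0(x)=\langle x,\beta_0\rangle$ and $v_\beta(x)=\langle x,\beta-\beta_0\rangle$. For a measurable function $\phi(x,y,v)$ write $\phi_\beta(x,y)=\phi(x,y,v_\beta(x))$, and let
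\[
\mathcal{S}(r,\lambda)=\{\beta\in\Theta:\bar\pi^2(\beta,\beta_0)\le r^2,\ \lambda\J(\beta)\le r^2\}.
\]
The next two lemmas use neither the model nor (B1)--(B3).

\begin{lemma}[Local complexity]\label{lem:3}
If every $\phi(x,y,\cdot)$ is regular, then for $r>0$, $\lambda\ge0$ and $\delta\in(0,1)$,
\[
\mathcal{R}(\phi):=\E\sup_{\beta\in\mathcal{S}(r,\lambda)}|P_n\sigma\phi_\beta|\le\delta r^2+C_\delta\{1+d(\lambda)\}/n.
\]
\end{lemma}

\begin{proof}
Put $V=\sup_{\mathcal{S}(r,\lambda)}P_n\tau_1(v_\beta)^2\le1$, and let $(m,Q)$ be admissible. Given the sample, apply Lemma~\ref{lem:2} with $x_i$ the coordinates of the projection of $X_i$ on $\Theta$, with $a_i=-\eta_0(X_i)$, with the matrix $n\lambda Q$, and with $R^2=n(r^2+V)$. By concavity, $\E\df(G,n\lambda Q)\le\df(\Gamma_\Theta,\lambda Q)$. Taking expectations and the infimum over $(m,Q)$ gives
\begin{equation}\label{eq:self}
\mathcal{R}(\phi)\le\delta(r^2+\E V)+C_\delta\{1+d(\lambda)\}/n.
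\end{equation}
By (F1), $\E V\le r^2+16\mathcal{R}(\tau_1/2)$. Since $\tau_1/2$ is regular, \eqref{eq:self} with $\delta=1/32$ yields $\E V\le3r^2+C\{1+d(\lambda)\}/n$. Substitute this in \eqref{eq:self} and change $\delta$.
\end{proof}

\begin{lemma}[Uniform deviations]\label{lem:4}
Suppose that $\psi_\kappa(x,y,v)$ and $\partial_\kappa\psi_\kappa(x,y,v)$ are continuous in $(\kappa,v)\in\mathcal{K}\times\R$, and that both, divided by a constant $\Lambda$, are regular in $v$. For $\delta\in(0,1)$ and $t\ge1$, with probability at least $1-e^{-t}$, for all $\beta\in\Theta$, $\kappa\in\mathcal{K}$ and $\lambda\ge0$,
\[
|(P_n-P)\psi_{\kappa,\beta}|\le\delta\{\bar\pi^2(\beta,\beta_0)+\lambda\J(\beta)\}+C(\delta,\Lambda,\ok)\{d(\lambda)+t\}/n.
\]
\end{lemma}

\begin{proof}
For $u\ge1$, let $\mathcal{S}$ be the union of the sets $\mathcal{S}(r,\lambda)$ over all $\lambda$ with $1+d(\lambda)\le u$. These sets are nested, so Lemma~\ref{lem:3} holds for $\mathcal{S}$ with $u$ in place of $1+d(\lambda)$. Now
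\[
Z:=\sup_{\kappa\in\mathcal{K},\,\beta\in\mathcal{S}}|(P_n-P)\psi_{\kappa,\beta}|
\le\sup_{\mathcal{S}}|(P_n-P)\psi_{\ok,\beta}|+\int_{\mathcal{K}}\sup_{\mathcal{S}}|(P_n-P)\partial_\kappa\psi_{\kappa,\beta}|\,d\kappa .
\]
So (F1) and Lemma~\ref{lem:3} give $\E Z\le\delta r^2/4+Cu/n$. On $\mathcal{S}$ we have $|\psi_{\kappa,\beta}|\le\Lambda$ and $P\psi_{\kappa,\beta}^2\le\Lambda^2r^2$. By (F3), $Z\le\delta r^2+C'u/n$ with probability at least $1-e^{-u}$. Choose $r^2=C'u/(\delta n)$, so that this bound is $2C'u/n$.

Apply this with $u_j=2^jt$, $j\ge1$. The failure probabilities sum to at most $e^{-t}$. Given $(\beta,\lambda)$, take the least $j\ge1$ with
\[
u_j\ge u^*:=\max\big[t,\ 1+d(\lambda),\ \delta n\{\bar\pi^2(\beta,\beta_0)+\lambda\J(\beta)\}/C'\big].
\]
Then $\beta$ lies in the $j$th set and $u_j\le2u^*$, so the deviation is at most $4C'u^*/n$. Replace $\delta$ by $\delta/4$.
\end{proof}

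\begin{proof}[Proof of Theorem~\ref{thm:1}]
Put $p_0=H(\eta_0(x))$ and $\psi_\kappa(x,y,v)=l_\kappa(y,H(\eta_0(x)+v))-l_\kappa(y,p_0)$. Since $w_\kappa\ge2^{-\ok}$, formula \eqref{eq:loss} gives, for $p\in(0,1)$,
\begin{equation}\label{eq:curv}
\E\{l_\kappa(Y,p)-l_\kappa(Y,p_0)\mid X=x\}=\int_{p_0}^p(z-p_0)w_\kappa(z)\,dz\ge c_*(p-p_0)^2,
\end{equation}
where $c_*=2^{-\ok-1}$. We construct two families $\psi^-$ and $\psi^+$ that satisfy the hypotheses of Lemma~\ref{lem:4} and, on the support of $X$,
\begin{equation}\label{eq:sand}
\begin{aligned}
\psi_{\kappa,\beta}&\ge\psi^-_{\kappa,\beta},&P\psi^-_{\kappa,\beta}&\ge c\,\bar\pi^2(\beta,\beta_0)&&(\beta\in\Theta),\\
\psi_{\kappa,b}&=\psi^+_{\kappa,b},&P\psi^+_{\kappa,b}&\le C\pi^2(b,\beta_0)&&(b\in\Theta^\circ).
\end{aligned}
\end{equation}

\emph{Under (B2).} Since $w_\kappa\le(1+\ok)w_0$, we have $l_\kappa\le(1+\ok)l_0$. We may therefore choose $L\ge B+1$ so that, for all $\kappa\le\ok$,
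\[
l_\kappa(1,H(L))\vee l_\kappa(0,H(-L))\le\frac{c_*}2\big[\{H(B+1)-H(B)\}\wedge\{H(-B)-H(-B-1)\}\big]^2.
\]
With $p=H(\tau_L(\eta_0(x)+v))$, define
\[
\psi^+_\kappa=l_\kappa(y,p)-l_\kappa(y,p_0),\qquad\psi^-_\kappa=\psi_\kappa^+-\frac{c_*}2(p-p_0)^2 .
\]
Lemma~\ref{lem:4} applies, because $w_\kappa(z)$ is smooth on $[0,\ok]\times[H(-L),H(L)]$ and these functions of $v$ vary only on an interval of length $2L$. If $|\eta_0(x)+v|\le L$, then $\psi_\kappa=\psi_\kappa^+$. If $\eta_0(x)+v>L$, truncation lowers the loss for $y=0$, and for $y=1$ raises it by at most $l_\kappa(1,H(L))\le c_*(p-p_0)^2/2$. The other tail is symmetric. Hence $\psi_\kappa\ge\psi_\kappa^-$. Moreover $|p-p_0|\ge(|v|\wedge1)\min_{[-L,L]}H'$. The two bounds on the means now follow from \eqref{eq:curv}.

\emph{Under (B3).} Take $\psi^\pm=\psi$. With $\zeta=(\uk\wedge1)/2$, we have $w_\kappa(z)+|\partial_\kappa w_\kappa(z)|\le C\{z(1-z)\}^{\zeta-1}$ for $\kappa\in\mathcal{K}$. This function is integrable, which bounds the total variations, and the condition on $H'$ bounds the Lipschitz constants. As $H'$ and $w_\kappa(H)H'$ are bounded, the substitution $z=H(u)$ in \eqref{eq:curv} gives $P\psi_{\kappa,b}\le C\pi^2(b,\beta_0)$. With probability at least $c_0/2$, both $|\eta_0(X)|\le B\sqrt{2/c_0}$ and $|v_\beta(X)|\ge c_0\pi(\beta,\beta_0)$. So \eqref{eq:curv} gives $P\psi_{\kappa,\beta}\ge c\{\pi^2(\beta,\beta_0)\wedge1\}\ge c\,\bar\pi^2(\beta,\beta_0)$.

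\emph{Conclusion.} Contamination changes \eqref{eq:obj} by at most $\epsilon(1+\ok)/\kappa$ at each $\beta$. Hence $\hb=\hb_{\kappa,\lambda}$ satisfies, for each $b\in\Theta^\circ$,
\[
P_n\psi^-_{\kappa,\hb}+\lambda\J(\hb)\le P_n\psi^+_{\kappa,b}+\lambda\J(b)+\frac{2\epsilon(1+\ok)}\kappa+\frac1n .
\]
Apply Lemma~\ref{lem:4} to both families, with $t+1$ in place of $t$ and $\delta=(c\wedge1)/2$. Then \eqref{eq:sand} and $\bar\pi\le\pi$ give \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Part (i) follows from $\bar\pi^2\ge c_0\{(c_0^2\pi^2)\wedge1\}$.

For (ii), write $\hb=u+w$ with $u\in\mathcal{N}$ and $\|w\|^2\le c_1\Delta/\lambda$. Then $|\langle X,w-\beta_0\rangle|\le M:=c_1(c_1+\sqrt{c_1\Delta/\lambda})$. If $\mathcal{N}=\{0\}$, it follows that $\pi^2\le(M^2\vee1)\bar\pi^2$, as required.

In general, the variables $U=\langle X,u\rangle$, $u\in\mathcal{N}$, form a finite-dimensional space of bounded random variables. By equivalence of norms, $\E U^2\ge2c\|U\|_\infty^2$ on this space for some $c\in(0,1)$, and so $\Pb(|U|\ge c\|U\|_\infty)\ge c$. If $c\|U\|_\infty>M+1$, then $\bar\pi^2(\hb,\beta_0)\ge c$. Thus $\Delta<c$ forces $|v_{\hb}(X)|\le M':=M+(M+1)/c$ almost surely, and $\pi^2\le M'^2\bar\pi^2$.
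\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:3}]
Here $l_1(y,p)=2(y-p)^2$, which is $1$-Lipschitz in the linear predictor. Let $e_1=1,e_2,\dots$ be the cosine basis, and let $\beta_0=2\theta_0e_1$ with $H(\theta_0)=0.9$. Fix $\mu\in(0,1/2)$, then $T>\theta_0$, then $c_\star>0$, so that
\begin{equation}\label{eq:gap}
0.003\,\mu^2e^{-2\mu}>10\mu^3+4e^{-2T}+20c_\star T^2 .
\end{equation}

\emph{The design.} Select a subsequence along which $K_n\ge4$, $K_n$ at least doubles at each step, and $\sum K_n/n\le1/4$. The blocks $I_n=\{j:K_n/2<j\le K_n\}$ are then disjoint. For each selected $n$, put $k=|I_n|-1$ and $\xi=\{n\lambda_n/(c_\star k)\}^{1/2}\le1$. Give mass $\mu^3k/n$ to $e_{K_n}$, and mass $\mu/n$ to each of the curves
\[
x_{j,z}=\tfrac12\{e_j+z(e_1+\xi e_{K_n})\},\qquad j\in I_n\setminus\{K_n\},\quad z=\pm1 .
\]
These masses sum to at most $1/4$ over the subsequence. With probability $1/4$, let $X$ be the diffuse curve $\sum_j\varsigma_jU_je_j$. Here the $U_j$ are independent and uniform on $[-1,1]$, and the $\varsigma_j>0$ satisfy $\sum_j\varsigma_j^2\le1$ and $\sum_{j\in I_n}\varsigma_j^2\le\lambda_n/n^2$ for all selected $n$. Put the remaining mass, at least $1/2$, on $e_1$. Then $\|X\|\le1$, and the diffuse part ensures $\Pb(\langle X,\beta\rangle=0)\le3/4$ for $\beta\ne0$.

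\emph{Cell counts.} Fix a selected $n$. Cell $j$ consists of the observations at $x_{j,\pm1}$. Their linear predictor is $a_j+z\theta$, where $a_j=\langle\beta,e_j\rangle/2$ and $\theta=\langle\beta,e_1+\xi e_{K_n}\rangle/2$. Among cells with exactly two observations, let $N_+$ count those whose pairs $(z,Y)$ are $(1,1)$ and $(-1,0)$. Let $N_-$ count those with $(1,0)$ and $(-1,1)$, and $N_0$ those with equal $z$ and different $Y$. Let $N_3$ be the number of observations that lie in larger cells or have curve $e_{K_n}$. Then
\[
\E N_+/k\to0.81\mu^2e^{-2\mu},\qquad\E N_-/k\to0.01\mu^2e^{-2\mu},\qquad\E N_3\le5\mu^3k,
\]
the last because $i\le i(i-1)(i-2)/2$ for $i\ge3$. Resampling one observation changes these counts by a bounded amount, and only with probability $O(k/n)$. Their variances are therefore $O(k)$, by the Efron--Stein inequality.

\emph{The estimate of $\theta$ is inconsistent.} Theorem~\ref{thm:1} gives $\bar\pi(\hb,\beta_0)\to0$, and hence $\langle\hb,e_1\rangle\to2\theta_0$, in probability and uniformly over minimizers. We may thus assume $0\le\langle\hb,e_1\rangle\le2T$. Suppose that the value $\widehat\theta$ of $\theta$ at $\hb$ lies in the neighbourhood $\{\theta\ge0:H(-\theta)\ge0.09\}$ of $\theta_0$. Whatever $a_j$ is, a cell counted by $N_+$ has loss at least $2H(-\widehat\theta)^2\ge0.0162$. A cell counted by $N_-$ or $N_0$ has loss at least $1$, since its two absolute residuals sum to at least one. The total loss of the block is therefore at least $N_0+N_-+0.0162N_+$.

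Form a competitor by changing only the coordinates in $I_n$, so that $\theta=T$. Take $a_j=0$ in the cells counted by $N_+$, $a_j=2T$ in those counted by $N_-$, and $a_j=-zT$ in those counted by $N_0$. In the other cells with at most two observations all responses agree, and we take $a_j=\pm2T$ with the matching sign. In larger cells take $a_j=0$. The loss of the block is now at most $N_0+2N_-+2N_3+4ke^{-2T}$. The squared norm of the new coordinates, multiplied by $n\lambda_n$, is at most
\[
n\lambda_n(16T^2k+4T^2/\xi^2)\le20c_\star T^2k\le n .
\]
Comparison with $\beta=0$ gives $\lambda_n\|\hb\|^2\le1/2$. The competitor is thus within $2\lambda_n^{-1/2}$ of $\hb$, and the total loss of the diffuse observations changes by at most $2$. No other observation is affected. So $n$ times the objective decreases by at least
\[
0.0162N_+-N_--2N_3-4ke^{-2T}-20c_\star T^2k-2 .
\]
By \eqref{eq:gap}, this is positive with probability tending to one, which contradicts minimality.

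Therefore $|\widehat\theta-\theta_0|\ge c$ with probability tending to one. Since $\langle\hb,e_1\rangle\to2\theta_0$, it follows that $\langle\hb,e_{K_n}\rangle^2\ge c/\xi^2\ge c'K_n/(n\lambda_n)$. Both claims follow, because $\Pb(X=e_{K_n})=\mu^3k/n$.
\end{proof}

In the last two proofs, $k=\lceil nr_n\rceil$, so that $k/n\asymp k^{-2s-2a-1}\asymp r_n$.

\begin{proof}[Proof of Theorem~\ref{thm:4}]
(i) Let $\varepsilon_k=2c_2k^{-s}$, and let $Q$ be the matrix of the form $\dist^2(\beta,\mathcal{N})/\varepsilon_k^2$ on $\Theta$. Recentre the sets in (B4) at points of $\Theta$. By homogeneity of $\J$, the pair $(k,Q)$ is admissible.

View $U=\{(\Gamma_\Theta+\lambda Q)^+\}^{1/2}$ as a map from $\R^K$ into $\Theta$, and let $\Pi_\perp$ be the projection on $\mathcal{N}^\perp$. Then
\[
\df(\Gamma_\Theta,\lambda Q)=\|\Gamma^{1/2}U\|_{\rm HS}^2,\qquad\|\Gamma^{1/2}U\|_{\rm op}\le1,\qquad\|\Pi_\perp U\|_{\rm op}^2\le\varepsilon_k^2/\lambda .
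\]
Let $\Pi$ project on the span of $\Gamma^{1/2}\mathcal{N}$ and the first $k$ eigenfunctions of $\Gamma$. Since $(I-\Pi)\Gamma^{1/2}$ vanishes on $\mathcal{N}$,
\[
\|\Gamma^{1/2}U\|_{\rm HS}^2=\|\Pi\Gamma^{1/2}U\|_{\rm HS}^2+\|(I-\Pi)\Gamma^{1/2}\Pi_\perp U\|_{\rm HS}^2\le\dim\mathcal{N}+k+\frac{\varepsilon_k^2}\lambda\sum_{j>k}\gamma_j .
\]
Consequently
\begin{equation}\label{eq:dim}
d(\lambda)\le\dim\mathcal{N}+2k+4c_2^2k^{-2s-2a}/\lambda\le Cnr_n\qquad(\lambda\ge r_n).
\end{equation}
Apply Theorem~\ref{thm:1} under (B2), with $B=1+\sqrt{c_2}$, $t=nr_n$ and $b$ from (B5). This gives the first claim. Condition (B4) at a single scale, with homogeneity, gives $\dist^2(\beta,\mathcal{N})\le C\J(\beta)$. The second claim thus follows from Theorem~\ref{thm:2}(ii).

(ii) It suffices to obtain the orders $r_n$ and $\epsilon$ separately. Let $c\le c_3\wedge1$ be small. Take $X$ uniform on $\{k^{-a}\varphi_j:j\le k\}$, a law in $\mathcal{P}_a$, and $\beta_\omega=ck^{-s-1/2}\sum_j\omega_j\varphi_j\in\mathcal{F}$. The linear predictor at the $j$th curve is $\omega_j\theta$, with $\theta=ck^{-s-a-1/2}$. Changing one sign changes the law of the sample by at most $Cn\theta^2/k\le Cc^2$ in Kullback--Leibler divergence, and so by at most $1/2$ in total variation.

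For uniformly random $\omega$, the sign of $\langle\check\beta,\varphi_j\rangle$ therefore differs from $\omega_j$ with probability at least $1/4$ (Assouad's argument). For some $\omega$, the number of wrong signs has mean at least $k/4$, so it is at least $k/8$ with probability at least $1/8$. On that event, $\bar\pi^2(\check\beta,\beta_\omega)\ge\theta^2/8\ge c'r_n$.

Next let $\epsilon>0$. By (B6) there is a unit vector $\varphi$ with $\pm c\varphi\in\mathcal{F}$. Let $X=\varphi$ with probability $\epsilon/2$, and $X=0$ otherwise. With probability at least $1/2$, at most $\epsilon n$ curves are nonzero, and the adversary then sets their responses to zero. On this event the data have the same law under $c\varphi$ and $-c\varphi$. Any value of $\check\beta$ has $\bar\pi^2\ge c^2\epsilon/2$ for one of the two. Hence, for one of them, this happens with probability at least $1/4$.
\end{proof}

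\begin{proof}[Proof of Theorem~\ref{thm:5}]
The preliminary replacement alters only contaminated observations. Take $b$ from (B5). For $\|x\|\le1$ write $u=\langle x,\beta\rangle$ and $u_b=\langle x,b\rangle$, so that $|u_b|\le C$. Put
\[
W=w_\kappa(H)H',\qquad\Phi_\beta(x)=W(u)(u-u_b),\qquad\Psi_\beta(x,y)=\{H(u)-y\}\Phi_\beta(x).
\]
For the logit link, $W=(1+\kappa)\{H^\kappa(1-H)+H(1-H)^\kappa\}$ is positive, and $W$ and $W'$ decay exponentially. Hence $\Phi_\beta$ and $\Psi_\beta$ are bounded and Lipschitz in $u$. By \eqref{eq:loss}, $\Psi_\beta$ is the derivative of the loss in the direction $\beta-b$. Stationarity and convexity of $\J$ give
\begin{equation}\label{eq:stat}
P_n\Psi_{\hb}+\lambda\J(\hb)\le\lambda\J(b)+C\epsilon\le C\lambda .
\end{equation}
The function $\Phi_\beta$ has the sign of $H(u)-H(u_b)$, and $|\Phi_\beta|\le C(|u-u_b|\wedge1)\le C'|H(u)-H(u_b)|$. Therefore
\begin{equation}\label{eq:drift}
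P\Psi_\beta\ge2cP\Phi_\beta^2-\pi(b,\beta_0)(P\Phi_\beta^2)^{1/2}\ge cP\Phi_\beta^2-Cr_n .
\end{equation}

Let $R=2^j$ with $j\ge0$. The definition of $\mathcal{P}_a$ implies $\gamma_i\le Ci^{-2a-1}$. A volume comparison in the first $k$ eigendirections, where $\sum_{i\le k}\log\{C(k/i)^{a+1/2}\}\le C'k$, shows that the unit ball of $\mathcal{L}^2$ is covered by $e^{Ck}$ balls of $\pi$-radius $Ck^{-a-1/2}$. By (B4), the set $\{\beta\in\Theta:\J(\beta)\le R^2\}$ thus contains a net of at most $e^{C_2k}$ points with $\pi$-radius $CR\sqrt{r_n}$.

Fix a net point $\beta'$, and let $\beta$ range over the elements of the set within this radius of it. By (F1) and homogeneity,
\[
\E\sup_\beta|(P_n-P)(\Psi_\beta-\Psi_{\beta'})|\le CR\,\E\sup\big\{|P_n\sigma\langle\cdot,h\rangle|:h\in\Theta,\ \J(h)\le4,\ \pi^2(h,0)\le Cr_n\big\}.
\]
Since $\mathcal{N}=\{0\}$, these $h$ satisfy $|\langle X,h\rangle|\le L$ for a constant $L\ge1$. Apply Lemma~\ref{lem:3} with centre $0$ in place of $\beta_0$, with $\phi=\tau_L/(2L)$ and with penalty parameter $r_n$. Together with \eqref{eq:dim}, it bounds the right side by $CRr_n$.

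Now apply (F3) to this class of differences, whose second moments are at most $CR^2r_n$, and to the single function $\Psi_{\beta'}$. Use $t_j=(C_2+1)k+j\le CRnr_n$, and note that $(P\Psi_{\beta'}^2)^{1/2}\le(P\Phi_\beta^2)^{1/2}+CR\sqrt{r_n}$. A union bound over the nets and over $j$ shows that, with probability at least $1-4e^{-k}$,
\begin{equation}\label{eq:net}
|(P_n-P)\Psi_\beta|\le C\{(Rr_nP\Phi_\beta^2)^{1/2}+R^{3/2}r_n\}\qquad\text{whenever }R=2^j,\ \J(\beta)\le R^2 .
\end{equation}
Take the least such $R$ for $\hb$. Combining \eqref{eq:stat}--\eqref{eq:net} gives
\[
\frac c2P\Phi_{\hb}^2+\lambda\J(\hb)\le C\lambda R^{3/2}.
\]
Either $R=1$ or $\J(\hb)>R^2/4$, so $R\le C$. Then $|\langle X,\hb\rangle|\le C$, and $W$ is bounded below on this range. Hence $\pi^2(\hb,b)\le CP\Phi_{\hb}^2\le C\lambda$, and (B5) completes the proof.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
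\item Baraud, Y. and Chen, J. (2024). Robust estimation of a regression function in exponential families. \emph{J. Statist. Plann. Inference} 233.
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. \emph{Biometrika} 85.
\item Birman, M. S. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Mat. Sb.} 73.
\item Boente, G. and Valdora, M. (2023). Robust estimation for functional logistic regression models. arXiv:2308.02786.
\item Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. \emph{C. R. Math.} 334.
\item Cardot, H. and Sarda, P. (2005). Estimation in generalized linear models for functional data via penalized likelihood. \emph{J. Multivariate Anal.} 92.
\item Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. IMS.
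\item Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.
\item Clarkson, K. L., Wang, R. and Woodruff, D. P. (2019). Dimensionality reduction for Tukey regression. arXiv:1905.05376.
\item Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. \emph{Proc. ITCS}.
\item Crambes, C., Kneip, A. and Sarda, P. (2009). Smoothing splines estimators for functional linear regression. \emph{Ann. Statist.} 37.
\item Du, P. and Wang, X. (2014). Penalized likelihood functional regression. \emph{Statist. Sinica} 24.
\item Edmunds, D. E. and Triebel, H. (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.
\item James, G. M. (2002). Generalized linear models with functional predictors. \emph{J. R. Stat. Soc. B} 64.
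\item Kalogridis, I. (2023). Robust and adaptive functional logistic regression. arXiv:2305.01350, version of May 2023.
\item Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.
\item Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. \emph{J. Mach. Learn. Res.} 16.
\item Marteau-Ferey, U., Ostrovskii, D., Bach, F. and Rudi, A. (2019). Beyond least-squares: fast rates for regularized empirical risk minimization through self-concordance. \emph{Proc. COLT}.
\item Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. \emph{Ann. Statist.} 46.
\item Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16.
\item Shang, Z. and Cheng, G. (2015). Nonparametric inference in generalized functional linear models. \emph{Ann. Statist.} 43.
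\item Va\v{s}kevi\v{c}ius, T. and Zhivotovskiy, N. (2023). Suboptimality of constrained least squares and improvements via non-linear predictors. \emph{Bernoulli} 29.
\item Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\item Wu, J., Luo, S. and Zhang, J.-T. (2026). High-dimensional generalized functional linear models in reproducing kernel Hilbert spaces: consistent model selection and minimax prediction. arXiv:2612.26656.
\end{list}

\end{document}
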